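# TT-SVD cores of full-rank CP and Tucker models: a short proof via separation of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zniyed, Boyer, de Almeida and Favier described the cores returned by the Tensor Train SVD (TT-SVD) algorithm for an exact Canonical Polyadic Decomposition (CPD) with full column rank factors. The inner cores are third-order CPDs, coupled through nonsingular matrices. We give a simpler proof of this theorem. Each mode of such a CPD can be removed by one linear operation. Removing all the modes yields the TT-ranks and the coupling matrices, and removing all the modes but one yields the corresponding core. The proof uses no Khatri-Rao product and no uniqueness theorem, and it gives the coupling matrices in closed form. The same principle proves the companion theorem for an exact Tucker Decomposition (TD) whose factors have full column rank and whose core has full-rank generalized unfoldings.

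*Keywords:* Canonical polyadic decomposition, Tucker decomposition, tensor trains, TT-SVD, separation of variables.

## 1. Introduction

Low-rank models describe a large array with few parameters. For matrices, the Singular Value Decomposition (SVD) provides both the rank and a factorization. For tensors of order $Q\ge 3$, several models share this role. The CPD [4, 3] is a sum of rank-one terms, and the TD [11] multiplies a core tensor by one factor per mode. The Tensor Train (TT) decomposition [8] is a chain of tensors of order at most three, which the TT-SVD algorithm computes with $Q-1$ matrix SVDs.

A train is thus easy to compute, whereas the quantities of interest are often the CPD or TD factors. Zniyed, Boyer, de Almeida and Favier [13] connected the two. Under full-rank assumptions, the $q$-th core returned by the TT-SVD contains the $q$-th factor of the model, and consecutive cores share a nonsingular matrix. Their main result is the CPD case [13, Theorem 4], and its companion is the TD case [13, Theorem 2]. These theorems underlie their JIRAFE estimation methods, and the TT approach to the CPD is used in current software [2].

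The proofs in [13] carry the model through every step of the algorithm. A related CPD result of Phan et al. [10, Lemma 3] relies on the uniqueness of the CPD. A third route, the shortest known to us, writes the model as a train, checks that this train is minimal, and applies the uniqueness of minimal trains up to changes of basis [9, 6, 12].

In this work, we read the cores directly from one identity. The contributions are as follows.

- The CPD theorem is proved under its original assumption of full column rank factors. Apart from an elementary lemma on the algorithm, also proved here, the argument consists of substitutions in a matrix product. It gives the coupling matrices explicitly.
- The TD theorem is proved by the same principle under its original assumptions, namely full column rank factors and full-rank generalized unfoldings of the core.
- A rescaling extends the CPD proof to the case where the first and last factors have full column rank and the others have no zero column.

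What we propose is the proof, since the theorems are due to [13] and linearly dependent inner factors were considered in [14]. The tools also have a history. Contracting a CPD with a vector to obtain a diagonal matrix between two factors is classical [3, 7]. Freezing all the variables but one is the usual treatment of Pexider's functional equation [1]. Our observation is that the contraction vectors can be chosen so that these diagonal matrices become identities. The frozen cores are then square matrices whose product is the identity, and their partial products are the coupling matrices. The TD proof also factors a table of values into a left and a right part, as in realization theory [5] and in the theory of minimal trains [6].

Section 2 fixes the notations, and Section 3 describes the TT-SVD. Sections 4 and 5 treat the TD and the CPD, and can be read independently. Section 6 compares the proofs, and Section 7 concludes. Two proofs are deferred to the Appendix.

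## 2. Notations and algebraic background

All arrays are real, arithmetic is exact, and $Q\ge3$. The transpose and the pseudo-inverse are written $(\cdot)^T$ and $(\cdot)^\dagger$, so that $P^\dagger P=I$ when $P$ has full column rank. The vector of ones is $\mathbf 1$, the $t$-th basis vector is $e_t$, and $\times_q$ is the $q$-mode product. The $k$-order identity tensor of size $R\times\cdots\times R$ is $\mathcal I_{k,R}$.

The $q$-th generalized unfolding $X_{(q)}$ of a tensor $\mathcal X$ of size $N_1\times\cdots\times N_Q$ has row index $(n_1,\dots,n_q)$ and column index $(n_{q+1},\dots,n_Q)$. In a multi-index, the first entry varies fastest.

**Definition 1.** The contraction of a 3-order tensor $\mathcal A$ with a vector $x$ along the second mode is the matrix
$$\mathcal A[x]=\sum_n x(n)\,\mathcal A(:,n,:).$$

These matrices determine $\mathcal A$. The definitions give
$$(\mathcal A\times_1M\times_2F\times_3M')[x]=M\,\mathcal A[F^Tx]\,M'^{\,T},\qquad \mathcal I_{3,R}[y]=\operatorname{diag}(y).\tag{1}$$

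### 2.1. Tucker decomposition

**Definition 2.** A TD with core $\mathcal C$ of size $T_1\times\cdots\times T_Q$ and factors $F_q$ of size $N_q\times T_q$ is an expression
$$\mathcal X(n_1,\dots,n_Q)=\sum_{t_1,\dots,t_Q}\mathcal C(t_1,\dots,t_Q)\,F_1(n_1,t_1)\cdots F_Q(n_Q,t_Q).\tag{2}$$

### 2.2. CPD

**Definition 3.** A CPD with factors $P_q$ of size $N_q\times R$ is an expression
$$\mathcal X(n_1,\dots,n_Q)=\sum_{r=1}^R P_1(n_1,r)\cdots P_Q(n_Q,r).\tag{3}$$

## 3. Tensor Train decomposition

**Definition 4.** Tensors $\mathcal G_q$ of size $\rho_{q-1}\times N_q\times\rho_q$, with $\rho_0=\rho_Q=1$, form a TT decomposition of $\mathcal X$ if
$$\mathcal X(n_1,\dots,n_Q)=\mathcal G_1(:,n_1,:)\cdots\mathcal G_Q(:,n_Q,:).\tag{4}$$
The integers $\rho_1,\dots,\rho_{Q-1}$ are its TT-ranks. The end cores are also viewed as matrices $G_1$ and $G_Q$, of sizes $N_1\times\rho_1$ and $\rho_{Q-1}\times N_Q$.

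The TT-SVD [8] of a nonzero tensor starts from the row $V_0=\operatorname{vec}(\mathcal X)^T$. For $q=1,\dots,Q-1$, it does the following.

1. Move the index $n_q$ from the columns of $V_{q-1}$ to its rows, which gives a matrix $W_q$.
2. Take the left singular vectors of $W_q$ for its $\rho_q=\operatorname{rank}W_q$ nonzero singular values as the columns of $U_q$. Set $V_q=U_q^TW_q$, so that $W_q=U_qV_q$.
3. Set $\mathcal G_q(a,n,b)=U_q((a,n),b)$.

The last core is $G_Q=V_{Q-1}$. Our results hold for any choice of the singular vectors. We need only the following standard fact [8], which involves neither model.

**Lemma 1.** *The TT-SVD cores satisfy (4), and $\rho_q\le\operatorname{rank}X_{(q)}$ for $1\le q<Q$.*

**Proof.** For a column index $m=(n_{q+1},\dots,n_Q)$, the two equations of step 2 read
$$V_{q-1}(:,(n_q,m))=\mathcal G_q(:,n_q,:)\,V_q(:,m),$$
$$V_q(:,m)=\sum_{n_q}\mathcal G_q(:,n_q,:)^T\,V_{q-1}(:,(n_q,m)).$$
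Chaining the first gives (4). Chaining the second shows that the rows of $V_q$ are linear combinations of the rows of $X_{(q)}$. Hence $\rho_q=\operatorname{rank}(U_qV_q)\le\operatorname{rank}X_{(q)}$. ∎

These TT-ranks are minimal, because any train (4) writes $X_{(q)}$ as a matrix product of inner dimension $\rho_q$.

## 4. TD-Train model: cores of a full-rank TD

For the TD (2), set
$$R_q=\min(T_1\cdots T_q,\;T_{q+1}\cdots T_Q),$$
where an empty product equals 1. Let $\bar q$ be the smallest $q\ge1$ such that $T_1\cdots T_q\ge T_{q+1}\cdots T_Q$. Then $R_q=T_1\cdots T_q$ for $q<\bar q$, and $R_q=T_{q+1}\cdots T_Q$ for $q\ge\bar q$.

With $a=(t_1,\dots,t_{q-1})$, $t=t_q$ and $c=(t_{q+1},\dots,t_Q)$, define the 3-order tensors
$$\mathcal C_q(a,t,c)=\mathcal C(t_1,\dots,t_Q),\qquad \mathcal T_q(a,t,b)=\delta_{b,(a,t)},\qquad \bar{\mathcal T}_q(b,t,c)=\delta_{b,(t,c)},$$
where $\delta$ is the Kronecker symbol. The last two are the reshaped identity matrices of [13].

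**Theorem 1** ([13, Theorem 2]). *Let $\mathcal X$ follow (2), where every $F_q$ has full column rank and $C_{(q)}$ has full rank for $1\le q<Q$. Then the TT-SVD gives $\rho_q=R_q$, and there are nonsingular $R_q\times R_q$ matrices $M_q$, with $M_0=M_Q=1$, such that*
$$
\begin{aligned}
\mathcal G_q&=\mathcal T_q\times_1M_{q-1}\times_2F_q\times_3M_q^{-T}&&(1\le q<\bar q),\\
\mathcal G_{\bar q}&=\mathcal C_{\bar q}\times_1M_{\bar q-1}\times_2F_{\bar q}\times_3M_{\bar q}^{-T},\\
\mathcal G_q&=\bar{\mathcal T}_q\times_1M_{q-1}\times_2F_q\times_3M_q^{-T}&&(\bar q<q\le Q).
\end{aligned}
$$

**Proof.** See Appendix 8.1.

**Remark 1.** For $1<\bar q<Q$, the end formulas reduce to $G_1=F_1M_1^{-1}$ and $G_Q=M_{Q-1}F_Q^T$, which are listed separately in [13]. If $\bar q$ is an end index, that list contains two expressions for the same core. The one to retain is the one containing $\mathcal C_{\bar q}$, as above.

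## 5. CPD-Train model: cores of a full-rank CPD

Contracting an inner mode of (3) with a vector $x$ multiplies the $r$-th term by the $r$-th entry of $P_q^Tx$. If $P_q$ has full column rank, the vector
$$u_q=(P_q^\dagger)^T\mathbf 1\qquad\text{satisfies}\qquad P_q^Tu_q=\mathbf 1.\tag{5}$$
Contraction with $u_q$ therefore deletes the $q$-th factor and leaves the others unchanged. The main theorem follows from this fact.

**Theorem 2** ([13, Theorem 4]). *Let $\mathcal X$ follow (3), where every $P_q$ has full column rank. Then the TT-SVD gives $\rho_1=\cdots=\rho_{Q-1}=R$, and there are nonsingular $R\times R$ matrices $M_1,\dots,M_{Q-1}$ such that*
$$
\begin{aligned}
G_1&=P_1M_1^{-1},\\
\mathcal G_q&=\mathcal I_{3,R}\times_1M_{q-1}\times_2P_q\times_3M_q^{-T}\qquad(1<q<Q),\\
G_Q&=M_{Q-1}P_Q^T.
\end{aligned}
$$

**Proof.** By (3), $X_{(q)}$ is a sum of $R$ rank-one matrices, so Lemma 1 gives $\rho_q\le R$. Contract the inner modes of $\mathcal X$ with arbitrary vectors $x_2,\dots,x_{Q-1}$. Computing the result from (4) and from (3), we get
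$$G_1\,\mathcal G_2[x_2]\cdots\mathcal G_{Q-1}[x_{Q-1}]\,G_Q=P_1\operatorname{diag}(P_2^Tx_2)\cdots\operatorname{diag}(P_{Q-1}^Tx_{Q-1})\,P_Q^T.\tag{6}$$
Each of the $Q$ factors on the right is turned into $I_R$ by one operation: multiply (6) on the left by $P_1^\dagger$, set $x_q=u_q$, or multiply (6) on the right by $(P_Q^\dagger)^T$. The matching factor on the left becomes, respectively,
$$S_1=P_1^\dagger G_1,\qquad S_q=\mathcal G_q[u_q],\qquad S_Q=G_Q(P_Q^\dagger)^T.$$

*Apply all the operations.* This gives
$$S_1S_2\cdots S_Q=I_R.$$
For $q<Q$, the matrix $S_q$ has $\rho_q$ columns, so $\rho_q\ge R$. Hence $\rho_q=R$, all the $S_q$ are square, and $M_q=S_{q+1}\cdots S_Q$ has inverse $S_1\cdots S_q$.

*Apply all the operations but the $q$-th.* For $q=1$, for $1<q<Q$ and for $q=Q$, this gives
$$G_1M_1=P_1,\qquad M_{q-1}^{-1}\,\mathcal G_q[x_q]\,M_q=\operatorname{diag}(P_q^Tx_q),\qquad M_{Q-1}^{-1}G_Q=P_Q^T.$$
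By (1), these are the three claimed formulas. ∎

**Remark 2.** The proof applies to every exact train of $\mathcal X$ with TT-ranks at most $R$, however it was computed. It also provides the closed form
$$M_q=\mathcal G_{q+1}[u_{q+1}]\cdots\mathcal G_{Q-1}[u_{Q-1}]\,G_Q\,(P_Q^\dagger)^T.$$

**Remark 3.** The CPD algorithms of [13] run the TT-SVD with all TT-ranks prescribed to be $R$. Under the assumptions of Theorem 2, each successive $W_q$ has rank exactly $R$, so this truncation keeps precisely the nonzero singular values. It is therefore the procedure of Section 3. The same holds for the ranks $R_q$ in Theorem 1.

### 5.1. Rank-deficient inner factors

The proof uses the rank of an inner factor only to solve $P_q^Tu_q=\mathbf 1$. After a rescaling of the columns, this requires much less than full column rank. Related results on linearly dependent factors appear in [14].

**Corollary 1.** *The conclusion of Theorem 2 holds whenever $\mathcal X$ follows (3), $P_1$ and $P_Q$ have full column rank, and $P_2,\dots,P_{Q-1}$ have no zero column.*

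**Proof.** See Appendix 8.2.

## 6. Comparison with the existing proofs

Table 1 lists what a complete proof of the CPD theorem must establish along each route known to us.

*Table 1: Ingredients of the proofs in the CPD case.*

| Route | What must be established | Source of the coupling matrices |
|---|---|---|
| Following the algorithm [13] | A Khatri-Rao expression for every $W_q$; the rank of Khatri-Rao products; the relation between two rank factorizations | A change of basis at each step |
| CPD uniqueness [10] | The TT-SVD is exact with ranks $R$; the CPDs of the third-order reshapings of $\mathcal X$ are unique | Matching these CPDs up to scaling |
| Minimal trains [9, 6, 12] | Lemma 1; the diagonal train is minimal; minimal trains are unique up to changes of basis | Comparing two factorizations of each $X_{(q)}$ |
| This work | Lemma 1; identity (6) | Partial products of $S_1\cdots S_Q=I_R$ |

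The third route is brief when the uniqueness theorem is quoted, but that theorem is what produces the coupling matrices, and minimality must still be checked. In Section 5, the equation $S_1\cdots S_Q=I_R$ does both jobs. It proves the lower bound on the TT-ranks and exhibits each $M_q$ together with its inverse. Beyond Lemma 1, we use only left inverses, elementary rank bounds, and the fact that square matrices with $AB=I$ are inverse to each other.

For the TD, the gain over the third route is smaller, since our proof keeps the classical factorization at each cut. It applies this factorization to the core $\mathcal C$ and to one train only. No reference train has to be assembled or shown to be minimal, and no Kronecker product is needed.

## 7. Conclusion

We have reproved the two structure theorems of [13] for exact CPD and TD models under their original rank assumptions. In both cases, the TT-SVD matters only because it returns an exact train whose TT-ranks are not too large. Freezing all the modes then gives the coupling matrices, and freezing all but one gives each core. For the CPD, one operation per mode suffices, and the inner factors need only have nonzero columns. Noisy tensors and CPDs with rank-deficient end factors are not covered here.

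## 8. Appendix

### 8.1. Proof of Theorem 1

Grouping the terms of (2) by $(t_1,\dots,t_q)$ or by $(t_{q+1},\dots,t_Q)$, whichever takes fewer values, writes $X_{(q)}$ as a sum of $R_q$ matrices of rank at most one. Lemma 1 gives $\rho_q\le R_q$. Contracting all the modes of $\mathcal X$ in (4) and in (2), we get
$$\mathcal G_1[x_1]\cdots\mathcal G_Q[x_Q]=\sum_{t_1,\dots,t_Q}\mathcal C(t_1,\dots,t_Q)\prod_{k=1}^Q(F_k^Tx_k)(t_k).\tag{7}$$
The vector $u_{k,t}=(F_k^\dagger)^Te_t$ satisfies $F_k^Tu_{k,t}=e_t$, so substituting it for $x_k$ fixes $t_k=t$ on the right. Set $L_0=K_Q=1$ and, for $1\le q<Q$, define matrices $L_q$ and $K_q$ by
$$
\begin{aligned}
L_q((t_1,\dots,t_q),:)&=\mathcal G_1[u_{1,t_1}]\cdots\mathcal G_q[u_{q,t_q}],\\
K_q(:,(t_{q+1},\dots,t_Q))&=\mathcal G_{q+1}[u_{q+1,t_{q+1}}]\cdots\mathcal G_Q[u_{Q,t_Q}].
\end{aligned}
$$

*Substitute in all the modes of (7).* For $1\le q<Q$, this gives
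$$L_qK_q=C_{(q)}.\tag{8}$$
The right side has rank $R_q$, and the inner dimension on the left is $\rho_q\le R_q$. Hence $\rho_q=R_q$, $L_q$ has full column rank, and $K_q$ has full row rank. Moreover, $L_q$ is square for $q<\bar q$, and $K_q$ is square for $q\ge\bar q$. We can therefore define nonsingular matrices
$$M_q=L_q^{-1}\quad(0\le q<\bar q),\qquad M_q=K_q\quad(\bar q\le q\le Q).$$

*Substitute in all the modes but the $q$-th.* With $y=F_q^Tx$, this gives
$$L_{q-1}\,\mathcal G_q[x]\,K_q=\mathcal C_q[y].\tag{9}$$
The matrix $\mathcal C_q[y]$ equals $\mathcal T_q[y]\,C_{(q)}$ for $q<Q$, and $C_{(q-1)}\,\bar{\mathcal T}_q[y]$ for $q>1$. Indeed, all three have $(a,c)$ entry $\sum_t y(t)\,\mathcal C_q(a,t,c)$.

- For $q<\bar q$, the right side of (9) is $\mathcal T_q[y]L_qK_q$ by (8). Cancelling $K_q$ gives $\mathcal G_q[x]=M_{q-1}\mathcal T_q[y]M_q^{-1}$.
- For $q=\bar q$, (9) already reads $\mathcal G_q[x]=M_{q-1}\mathcal C_q[y]M_q^{-1}$.
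- For $q>\bar q$, the right side of (9) is $L_{q-1}K_{q-1}\bar{\mathcal T}_q[y]$ by (8). Cancelling $L_{q-1}$ gives $\mathcal G_q[x]=M_{q-1}\bar{\mathcal T}_q[y]M_q^{-1}$.

By (1), these are the claimed formulas. ∎

### 8.2. Proof of Corollary 1

Finitely many hyperplanes do not cover $\mathbb R^{N_q}$. For $1<q<Q$, we can thus choose $u_q$ such that $\Delta_q=\operatorname{diag}(P_q^Tu_q)$ is nonsingular. The factors
$$P_1'=P_1,\qquad P_q'=P_q\Delta_q^{-1}\quad(1<q<Q),\qquad P_Q'=P_Q\Delta_2\cdots\Delta_{Q-1}$$
define the same tensor. The end factors have full column rank, and the inner ones satisfy $P_q'^{\,T}u_q=\mathbf 1$. The proof of Theorem 2 applies with these vectors $u_q$, and gives $\rho_q=R$ and matrices $M_q'$ for the factors $P_q'$.

Set $M_1=M_1'$ and $M_q=M_q'\Delta_2\cdots\Delta_q$ for $1<q<Q$. Since diagonal matrices commute,
$$\mathcal G_q[x]=M_{q-1}'\Delta_q^{-1}\operatorname{diag}(P_q^Tx)\,(M_q')^{-1}=M_{q-1}\operatorname{diag}(P_q^Tx)\,M_q^{-1}\qquad(1<q<Q).$$
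Likewise, $G_1=P_1M_1^{-1}$ and $G_Q=M_{Q-1}'P_Q'^{\,T}=M_{Q-1}P_Q^T$. ∎

## References

[1] J. Aczél, *Lectures on Functional Equations and Their Applications*, Academic Press, 1966.

[2] F. B. Diniz, Efficient tensor compression and optimization for the canonical polyadic decomposition, arXiv:2612.10769, 2026.

[3] R. A. Harshman, Foundations of the PARAFAC procedure, *UCLA Working Papers in Phonetics* 16 (1970) 1–84.

[4] F. L. Hitchcock, The expression of a tensor or a polyadic as a sum of products, *Journal of Mathematics and Physics* 6 (1927) 164–189.

[5] B. L. Ho, R. E. Kalman, Effective construction of linear state-variable models from input/output functions, *Regelungstechnik* 14 (1966) 545–548.

[6] S. Holtz, T. Rohwedder, R. Schneider, On manifolds of tensors of fixed TT-rank, *Numer. Math.* 120 (2012) 701–731.

[7] S. E. Leurgans, R. T. Ross, R. B. Abel, A decomposition for three-way arrays, *SIAM J. Matrix Anal. Appl.* 14 (1993) 1064–1083.

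[8] I. V. Oseledets, Tensor-train decomposition, *SIAM J. Sci. Comput.* 33 (2011) 2295–2317.

[9] D. Pérez-García, F. Verstraete, M. M. Wolf, J. I. Cirac, Matrix product state representations, *Quantum Inf. Comput.* 7 (2007) 401–430.

[10] A.-H. Phan, A. Cichocki, I. Oseledets, S. Ahmadi Asl, G. Calvi, D. Mandic, Tensor networks for latent variable analysis: higher order canonical polyadic decomposition, arXiv:1809.00535, 2018.

[11] L. R. Tucker, Some mathematical notes on three-mode factor analysis, *Psychometrika* 31 (1966) 279–311.

[12] A. Uschmajew, B. Vandereycken, The geometry of algorithms using hierarchical tensors, *Linear Algebra Appl.* 439 (2013) 133–166.

[13] Y. Zniyed, R. Boyer, A. L. F. de Almeida, G. Favier, High-order tensor estimation via trains of coupled third-order CP and Tucker decompositions, *Linear Algebra Appl.* 588 (2020) 304–337.

[14] Y. Zniyed, S. Miron, R. Boyer, D. Brie, Uniqueness of tensor train decomposition with linear dependencies, in: *Proc. IEEE CAMSAP*, 2019.
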